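# Online Bayesian Persuasion of Smooth Receivers: Near-Optimal Full-Feedback Regret for Every Prior, without a List of Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender commits to signaling schemes for $T$ receivers chosen by an adversary. The standard formulation gives the sender a finite list of the receivers' possible utility functions. We drop the list, allow an arbitrary state space, and determine the minimax regret up to polylogarithmic factors in $T$, for every prior and every family of payoff functions. We assume a known prior, full feedback, and *smooth* receivers: the sender's utility is Lipschitz in the posterior means of the payoff functions, as it is under private cost shocks or logit choice.

The regret is governed by Fernique's functional $G$, the largest correlation that the payoffs can have with Gaussian noise when the state follows the prior. One algorithm, told nothing about the payoff functions in advance, has regret $O((1+G)\log^2T)$ at unit Lipschitz constant. It is not efficient in general. Conversely, every algorithm has regret $\Omega(G/\log^4T)-1$ against some i.i.d. population of two-action receivers with private costs, even if it knows the family of payoff functions. Thus adversarial arrivals and unknown payoffs together cost only a polylogarithmic factor.

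For receivers who take the sender's preferred $\epsilon$-best response, with $d$ states and $m$ actions, we obtain regret $\tilde O((m/\epsilon)\sqrt{T\log d})$ against the exact-best-response benchmark, in quasi-polynomial time per round.

## 1 Introduction

In the Bayesian persuasion model of Kamenica and Gentzkow [15], a *sender* who observes a state of nature chooses how much of it to disclose to a *receiver* who must act. The best choice depends on the receiver's preferences, which a seller or a platform rarely knows. Castiglioni, Celli, Marchesi, and Gatti [8] proposed to learn it through repeated interaction. In their model an adversary picks each receiver from a known list of $n$ types. With $d$ states, $m$ actions, and full feedback, their cumulative regret bound is $O(\sqrt{Td\log(nm^2+d)})$.

Their stated long-term aim is a theory of persuasion from data. Two obstacles remain. The sender must still know every utility function that she might meet. Moreover, the guarantee is empty when the state is a rich object, such as the full description of a product. In this paper we ask what actually determines the difficulty of learning to persuade, and how much the sender must know in advance to learn at the best rate.

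**Our model and results.** The state space is arbitrary, the prior $\mu$ is known, and each type is revealed after its round. A type consists of some bounded functions of the state, called *attributes*, and a Lipschitz map from their posterior means to the sender's utility. For attributes $f_1,\dots,f_T$, let

$$G(f_1,\dots,f_T):=\sup\ \mathbb E\Big[\sum_{t=1}^T N_t f_t(\theta)\Big],\tag{1}$$

where the supremum is over all couplings of $\theta\sim\mu$ with a standard Gaussian vector $N\in\mathbb R^T$.

In Section 4, we show that this quantity is a lower bound on the regret, up to logarithms, for *every* prior and *every* family of attributes. The bound holds for i.i.d. receivers with two actions and suitably chosen distributions of private costs. In Section 5, we give an algorithm that matches it, up to logarithms, on every adversarial sequence. Its only inputs are $\mu$, $T$, and the Lipschitz constant, so it is near-optimal for all families at once. In Section 6, we apply it to approximately best-responding receivers, for whom [8] conjectured that quasi-polynomial time per round suffices.

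In [8], the requirement that posteriors average to the prior is what makes persuasion harder to handle than a Stackelberg game. Here it is what makes learning possible: an error that is small under the prior is small, on average, under every signaling scheme. Our upper bound is false without this requirement. It is also false without smoothness (Proposition 1).

**Related works.** The closest results are those of [8], its journal version [9], and Bernasconi *et al.* [5], who obtain the rate $\tilde O(\sqrt T)$ under partial feedback. These works treat exact best responses and a known finite list of types. Bacchiocchi *et al.* [2] and Vurankaya and Topcu [24] learn to persuade one fixed receiver from her actions, while Zu *et al.* [26] study an unknown prior. Bollini *et al.* [7] consider finitely many unknown i.i.d. types in Stackelberg games. We know of no earlier characterization of the regret of online persuasion for a given prior and family of payoff functions.

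Adversarial learning is generally governed by sequential complexity measures, which can be far larger than their i.i.d. counterparts [20]. For online Stackelberg games, see [3, 4]. The gap can be closed by forcing the adversary to randomize [14]. Foster *et al.* [12] close it for linear classes that satisfy a martingale decoupling inequality, and their regret bound depends on the realized sequence, as ours does. We need neither a randomized adversary nor a geometric condition on the attributes.

The functional (1) is due to Fernique [11]; see van Handel [23] for its history. Liu [17], Zadik [25], and Liu and Zadik [18] relate it and its Bernoulli analogue to rate–distortion theory and Bayesian estimation. Our bound on mutual information in terms of $G$ follows this line of work, and we claim no novelty for it. We also borrow truncated chaining [22], chaining with mutual information [1], the summation of prediction errors by information gain [21], and the sparsification of posteriors by sampling [10]. The new ingredients are the reveal-or-hide construction of Section 4 and the regularizer of Section 5.

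## 2 Preliminaries

The state $\theta$ is drawn from a prior $\mu$ on a standard Borel space $\Theta$. As usual [15], we identify a signaling scheme having finitely many signals with a finitely supported distribution $\mathbf w$ over posteriors $\xi$ that is *consistent*:

$$\sum_\xi w_\xi\,\xi=\mu.\tag{2}$$

Let $W$ be the convex set of these distributions. An *attribute* is a measurable function $f:\Theta\to[-1,1]$, and $\xi(f)$ is its mean under $\xi$. Throughout, $T\ge2$, logarithms are natural unless a base is shown, and $C$ is an absolute constant whose value may change between occurrences.

### 2.1 Smooth receivers

**Definition 1** (Smooth type). *An $L$-smooth type $k$ consists of attributes $f_1,\dots,f_M$, for any finite $M$, and a function $h:\mathbb R^M\to\mathbb R$ such that*

$$|h(y)-h(y')|\le \frac LM\sum_{i=1}^M|y_i-y_i'|.$$

*The sender's utility is $u^{\mathsf s}(\xi,k):=h(\xi(f_1),\dots,\xi(f_M))$ at a posterior $\xi$, and $u^{\mathsf s}(\mathbf w,k):=\sum_\xi w_\xi u^{\mathsf s}(\xi,k)$ under a scheme $\mathbf w$.*

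Two standard models of behavior are smooth.

- A *threshold type* accepts or rejects, and the sender earns 1 upon acceptance and 0 otherwise. The receiver accepts when $\xi(f)$ is at least her private cost, which is independent of the state and has density at most 1. Here $M=L=1$ and $h$ is the distribution function of the cost. This is the privately informed receiver of Kolotilin *et al.* [16].
- A *logit* receiver with $m$ actions, payoffs in $[0,1]$, and precision $\lambda$ is smooth with $L=2m\max\{1,\lambda\}$. The attributes are the two players' payoffs from each action.

### 2.2 Example

A product has $T$ independent features $\theta_1,\dots,\theta_T$, each uniform in $\{\pm1\}$, and the buyers are threshold types. A seller wants to reveal a feature to a buyer whose $h$ is convex, and to hide it from one whose $h$ is concave.

If buyer $t$ cares only about $\theta_t$, the seller faces $T$ unrelated decisions, and $G=\sqrt{2/\pi}\,T$. If every buyer cares about $\theta_1$, she faces one decision $T$ times, and $G=\sqrt{2T/\pi}$. The number of states is the same in both cases.

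## 3 The online framework without a list of types

At each round $t\in[T]$, the sender commits to $\mathbf w^t\in W$, earns $u^{\mathsf s}(\mathbf w^t,k^t)$ in expectation over a fresh state, and then observes $k^t$, that is, its attributes and its function $h$. We use the cumulative regret

$$R^T:=\sup_{\mathbf w\in W}\sum_{t=1}^T u^{\mathsf s}(\mathbf w,k^t)-\sum_{t=1}^T u^{\mathsf s}(\mathbf w^t,k^t).$$

For a sequence $\mathbf k=(k^1,\dots,k^T)$, let $G(\mathbf k)$ be the maximum of (1) over all ways of choosing one attribute from each $k^t$. For a nonempty family $\mathcal F$ of attributes, let $G_T(\mathcal F)$ be the supremum of (1) over $f_1,\dots,f_T\in\mathcal F$.

We compare two minimax values. In both, the sender knows $\mu$ and $\mathcal F$ and may randomize.

- $R^T_{\rm adv}(\mathcal F)$ is the minimax value of $\mathbb E R^T$ over sequences of 1-smooth types with attributes in $\mathcal F$.
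- $R^T_{\rm iid}(\mathcal F)$ is the minimax value of $T\sup_{\mathbf w}\mathbb E_{k\sim\mathcal D}u^{\mathsf s}(\mathbf w,k)-\mathbb E\sum_t u^{\mathsf s}(\mathbf w^t,k^t)$. Here the types are i.i.d. from an unknown, finitely supported distribution $\mathcal D$ over threshold types with attribute in $\mathcal F$.

By Jensen's inequality, $0\le R^T_{\rm iid}(\mathcal F)\le R^T_{\rm adv}(\mathcal F)$.

**Describing the state at several scales.** Both of our bounds use the following decomposition. Let

$$J:=\lceil2\log_2T\rceil,\qquad \beta_j:=T2^{-j}\quad(0\le j\le J),$$

so that $\beta_0=T$ and $\beta_J\le1/T$. An *observation* is a random variable $Z$ jointly distributed with $\theta\sim\mu$. Its error in predicting $f$ at scale $j$ is

$$\mathrm{err}_j(f\mid Z):=\min_{\hat f}\ \mathbb E\min\Big\{\frac{(f(\theta)-\hat f(Z))^2}{\beta_j^2},\,1\Big\},$$

where $\hat f$ takes values in $[-1,1]$.

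**Lemma 1.** *Let $f$ be an attribute, let $Z_1,\dots,Z_J$ be observations, and let $Z_0$ be constant. Put $\gamma:=\frac1T+\sum_{j=1}^J\beta_j\,\mathrm{err}_j(f\mid Z_j)$. There are functions $g_j=g_j(Z_{j-1},Z_j)\in[-2,2]$ such that*

$$\sum_{j=1}^J\frac{\mathbb E g_j^2}{\beta_j}\le27\gamma,\qquad \mathbb E\Big|f(\theta)-\sum_{j=1}^Jg_j\Big|\le8\gamma.$$

The proof is in Appendix A.

## 4 A lower bound for every prior

We begin with the negative result. Its proof is in Appendix B.

**Theorem 1.** *For every prior $\mu$ and every family $\mathcal F$ of attributes,*

$$G_T(\mathcal F)\le C\,\big(1+R^T_{\rm iid}(\mathcal F)\big)\log^4T.$$

Since $\mu$ and $\mathcal F$ are arbitrary, we cannot build a hard instance out of independent features as in Section 2.2. Instead, we divide the range of each attribute into short cells. Independently for each attribute and cell, we make the acceptance probability slightly convex or slightly concave.

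A sender who knows these signs announces which cell each attribute lies in, and gives further detail only in convex cells. Detail about one attribute may leak information about the others, but these effects cancel when we average over the signs. What remains is a gain proportional to how often an attribute is unpredictable from the others.

A learner cannot identify the signs quickly enough to collect this gain. Hence low regret forces the state to have a short and accurate description at every scale.

**Lemma 2.** *Let $R:=R^T_{\rm iid}(\mathcal F)$ and $f_1,\dots,f_T\in\mathcal F$. There are observations $Z_1,\dots,Z_J$, each determining the previous one, such that for all $j\in[J]$,*

$$\beta_j\sum_{t=1}^T\mathrm{err}_j(f_t\mid Z_j)\le C(1+R)\log^2T,\qquad \beta_j\,I(\theta;Z_j)\le C(1+R)\log^4T.$$

A state with such descriptions cannot correlate much with Gaussian noise, which yields Theorem 1.

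## 5 A near-optimal algorithm for adversarial receivers

The algorithm is follow-the-regularized-leader, with a regularizer built from the attributes seen so far. Dividing every $h$ by $L$, we describe it for $L=1$. We write $G:=G(\mathbf k)$. The proofs are in Appendix C.

**Virtual observations.** Let $k^t$ have attributes $f_{t,1},\dots,f_{t,M}$ and function $h_t$. For $j\in[J]$, define

$$Y_{j,t}:=\big(i,\ f_{t,i}(\theta)+\beta_jN\big),$$

where $i$ is uniform in $[M]$ and $N$ is standard Gaussian, both drawn afresh for each pair $(j,t)$. Let $Z_j^t:=(Y_{j,1},\dots,Y_{j,t})$, let $Z_0^t$ be constant, and let $X_j^t:=(Z^t_{j-1},Z^t_j)$. These observations are a device for computation and are never shown to a receiver.

Apply Lemma 1 to each $f_{t,i}$ with the observations $Z_1^{t-1},\dots,Z_J^{t-1}$. This gives functions $g_{t,i,j}(X_j^{t-1})$. Let $\gamma_t$ be the average over $i$ of the corresponding values of $\gamma$. It measures how new the attributes of round $t$ are.

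**Lemma 3.** *For every $j\in[J]$, $I(\theta;Z_j^T)\le G/\beta_j$. Moreover, $\sum_{t=1}^T\gamma_t\le1+20JG$.*

**The regularizer.** Fix a posterior $\xi$ and a level $l\in\{0,\dots,J\}$. A *level-$l$ array* contains $2^{l-j}$ copies of $X_j^t$ for each $j\in[l]$. Every copy is generated independently, from its own state drawn from $\xi$. Let $P_l^t(\xi)$ be the law of the array, and let $P_l^t(\mathbf w):=\sum_\xi w_\xi P_l^t(\xi)$. Define

$$\Psi_t(\mathbf w):=\sum_{l=1}^J\beta_l\,\mathrm{KL}\big(P_l^t(\mathbf w)\,\|\,P_l^t(\mu)\big).$$

By (2), a single copy has the same law under every scheme. Thus $\Psi_t$ measures only the dependence among states that the scheme pools together.

**Lemma 4.** *For every $\mathbf w\in W$, $\ 0=\Psi_0(\mathbf w)\le\Psi_1(\mathbf w)\le\dots\le\Psi_T(\mathbf w)\le2J^2G$.*

**Surrogate utilities.** Given a level-$l$ array at time $t-1$, define $\hat y_l\in\mathbb R^M$ by

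$$\hat y_{l,i}:=\sum_{j=1}^{l}\big(\text{average of }g_{t,i,j}\text{ over the }2^{l-j}\text{ copies of }X_j^{t-1}\big).$$

The surrogate utility is $\tilde u_t(\mathbf w):=\mathbb E\,h_t(\hat y_J)$, where the array has law $P_J^{t-1}(\mathbf w)$. It is linear in $\mathbf w$. The next lemma shows that it is accurate, and that its variation is controlled by the regularizer available *before* round $t$.

**Lemma 5.** *For $\mathbf w,\mathbf w'\in W$, let $B_t(\mathbf w,\mathbf w'):=\Psi_{t-1}(\mathbf w)+\Psi_{t-1}(\mathbf w')-2\Psi_{t-1}\big(\frac{\mathbf w+\mathbf w'}2\big)$. Then*

$$|u^{\mathsf s}(\mathbf w,k^t)-\tilde u_t(\mathbf w)|\le14\gamma_t,\qquad \tilde u_t(\mathbf w)-\tilde u_t(\mathbf w')\le B_t(\mathbf w,\mathbf w')+324J\gamma_t.$$

---

**Algorithm 1** PERSUASION WITHOUT A LIST OF TYPES

**Input:** prior $\mu$, horizon $T$, smoothness $L$ (used only to rescale utilities)

Set $F_0:=0$. For $t=1,\dots,T$:

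1. Commit to any $\mathbf w^t\in W$ with $F_{t-1}(\mathbf w^t)\ge\sup_W F_{t-1}-1/T$.
2. Observe $k^t$, and form $\tilde u_t$ and $\Psi_t$.
3. Set $F_t:=\sum_{s\le t}\tilde u_s-\Psi_t$.

---

There is no learning rate to tune. Our main result is the following.

**Theorem 2.** *For every prior and every sequence $\mathbf k$ of $L$-smooth types, Algorithm 1 with full feedback guarantees*

$$R^T\le C\,L\,\big(1+G(\mathbf k)\big)\log^2T.$$

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *For every prior and every family $\mathcal F$ of attributes,*

$$\frac{G_T(\mathcal F)}{C\log^4T}-1\ \le\ R^T_{\rm iid}(\mathcal F)\ \le\ R^T_{\rm adv}(\mathcal F)\ \le\ C\big(1+G_T(\mathcal F)\big)\log^2T.$$

*Without knowing $\mathcal F$, Algorithm 1 has regret at most $C(1+R^T_{\rm iid}(\mathcal F))\log^6T$ on every sequence of 1-smooth types with attributes in $\mathcal F$.*

In particular, the average regret can vanish at a polynomial rate if and only if $G_T(\mathcal F)=O(T^{1-c})$ for some $c>0$.

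**Example.** The following bounds hold for every prior, except in the last row, where the prior is uniform.

| States | Attributes $\mathcal F$ | $G_T(\mathcal F)$ |
|---|---|---|
| countable, with prior entropy $H(\mu)$ | all | $\le\sqrt{2TH(\mu)}$ |
| $[0,1]^p$ | all that are 1-Lipschitz in $\ell_\infty$ | $\le\sqrt{2pT\log T}+1$ |
| unit ball of a separable Hilbert space | linear, of norm at most 1 | $\le\sqrt T$ |
| $\{\pm1\}^{\mathbb N}$ | $i^{-s}\theta_i$ for $i\ge1$, with $s\in(0,\frac12)$ fixed | of order $T^{1-s}$ |

The last row shows that every exponent in $(1/2,1)$ occurs as a minimax rate.

Neither consistency nor smoothness can be removed from Theorem 2. Both parts below adapt the classical binary-search adversary for thresholds.

**Proposition 1.**

*(i) On $\Theta=[0,1]$ there is a family with $G_T(\mathcal F)\le\sqrt{2T\log(T+1)}$ for every prior, for which threshold types force regret $T/2$ once constraint (2) is dropped for both the sender and the benchmark.*

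*(ii) With two equally likely states and constraint (2) in force, two-action receivers with deterministic costs force regret $T/3$.*

## 6 Approximately best-responding receivers

We now return to the payoffs of [8]. There are $m$ actions, and both players have arbitrary payoffs in $[0,1]$. Let $u^{\mathsf s}_\epsilon(\mathbf w,k)$ be the sender's utility when, at each posterior, the receiver takes the sender's preferred action among those within $\epsilon$ of optimal. The model of [8] is the case $\epsilon=0$. We keep its benchmark and define

$$R^T_\epsilon:=\sup_{\mathbf w\in W}\sum_{t=1}^T u_0^{\mathsf s}(\mathbf w,k^t)-\sum_{t=1}^T u_\epsilon^{\mathsf s}(\mathbf w^t,k^t).$$

The attributes of a type are its $2m$ payoff functions. A smooth utility fits between $u_0^{\mathsf s}$ and $u_\epsilon^{\mathsf s}$, which gives the following result (Appendix D).

**Theorem 3.** *Let $\epsilon\in(0,1]$. With a known prior, full feedback, and no list of types, the sender can guarantee*

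$$R_\epsilon^T\le C\,\frac m\epsilon\,\big(1+G(\mathbf k)\big)\log^2T.$$

*With $d\ge2$ states, $G(\mathbf k)\le\sqrt{2T\log d}$. If $\mu$ is also rational with full support, the bound can be attained in expectation with per-round time $d^{O(\epsilon^{-2}\log(mT))}$ times a polynomial in the encoding length of $\mu$. Here Gaussian sampling and elementary real operations have unit cost.*

The journal version [9] already uses relaxed persuasiveness to lower the running time, and the sparsification behind our time bound is that of [10]. The contribution of Theorem 3 is to reach this running time with arbitrary unlisted receivers and regret logarithmic in the number of states.

## 7 Discussion and future works

For smooth receivers, a known prior, and full feedback, one functional of the prior determines the regret of online persuasion up to logarithms. Advance knowledge of the attributes and i.i.d. arrivals are worth at most a polylogarithmic factor.

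Several questions remain. We have not optimized the logarithms. The lower bound uses the freedom to choose cost distributions, so a fixed response rule, such as logit with a given precision, may allow smaller regret. Finally, it would be interesting to find corresponding characterizations under partial feedback, and when the prior must be learned as well.

## Broader Impact

Our results suggest that a large and varied population is weaker protection against a learning sender than a count of states or types would indicate. The upper bounds require that preferences be observed after each interaction, so limits on such data collection may be a more effective safeguard.

## A Standard facts and proofs omitted from Section 3

We use the chain rule, data processing, and convexity of relative entropy. We also use subadditivity of $I(\theta;\cdot)$ over observations that are independent given $\theta$. Write $d_H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. Three further facts are needed.

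**(F1)** $d_H^2(P,Q)\le\mathrm{KL}(P\|Q)$. If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le(2+\log V)\,d_H^2(P,Q)$ [6].

**(F2)** For a standard Gaussian vector $N$, any random variable $Z$, any bounded vector $v(Z)$, and any $\eta>0$,
$$\mathbb E\langle N,v(Z)\rangle\le I(N;Z)/\eta+\eta\,\mathbb E\|v(Z)\|^2/2.$$
This is the Donsker–Varadhan inequality applied conditionally on $Z$.

**(F3)** Let $X$ be a bounded random vector, let $N$ be an independent standard Gaussian vector, and let $Y_s=\sqrt sX+N$. Then $I(X;Y_s)=\frac12\int_0^s\mathbb E\|X-\mathbb E[X\mid Y_x]\|^2\,dx$ [13].

A *replica* of $\theta$ given $Z$ is a conditionally independent draw $\theta'$ from the law of $\theta$ given $Z$. Since $f(\theta')$ is a randomized predictor of $f(\theta)$,

$$\mathrm{err}_j(f\mid Z)\le\mathbb E\min\{(f(\theta)-f(\theta'))^2/\beta_j^2,\,1\}.\tag{3}$$

**Proof of Lemma 1.** Let $\hat f_0:=0$, and for $j\ge1$ let $\hat f_j$ attain $\mathrm{err}_j(f\mid Z_j)$. Put $e_j:=f(\theta)-\hat f_j$ and $\varepsilon_j:=\mathbb E\min\{e_j^2/\beta_j^2,1\}$. Since $\beta_0\varepsilon_0\le1/T$, we have $\sum_{j=0}^J\beta_j\varepsilon_j\le\gamma$.

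Let $g_j$ be $\hat f_j-\hat f_{j-1}$ clipped to $[-3\beta_j,3\beta_j]$. Then $|g_j|\le2$ and

$$|g_j|\le\min\{|e_j|+|e_{j-1}|,\,3\beta_j\}\le3\min\{|e_j|,\beta_j\}+\tfrac32\min\{|e_{j-1}|,\beta_{j-1}\}.$$

Hence $\mathbb Eg_j^2/\beta_j\le18\beta_j\varepsilon_j+9\beta_{j-1}\varepsilon_{j-1}$. Summing over $j$ gives the first claim.

Let $r:=f(\theta)-\sum_jg_j$. If $|e_j|\le\beta_j$ for all $j$, no clipping occurs and $|r|=|e_J|\le1/T$. Otherwise, let $j\ge1$ be the first index with $|e_j|>\beta_j$. The earlier increments are not clipped and sum to $\hat f_{j-1}$, so

$$|r|\le\beta_{j-1}+\sum_{i\ge j}3\beta_i\le8\beta_j.$$

This happens at index $j$ with probability at most $\varepsilon_j$. Therefore $\mathbb E|r|\le1/T+8\sum_{j\ge1}\beta_j\varepsilon_j\le8\gamma$. ∎

## B Proofs omitted from Section 4

Write $R:=R^T_{\rm iid}(\mathcal F)$ and $\Lambda:=\{2^{-3},2^{-4},\dots,2^{-J-3}\}$.

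For $\alpha\in\Lambda$ we use two *grids*. Their *cells* are the closed intervals of length $40\alpha$ that meet $[-1,1]$, with endpoints in $40\alpha\mathbb Z$ for the first grid and in $20\alpha+40\alpha\mathbb Z$ for the second. All cells lie in $[-6,6]$. For a cell $c=[x,x']$, let

$$b_c(y):=\frac{(y-x)(x'-y)}{480\alpha}\quad\text{on }c,\qquad b_c(y):=0\quad\text{elsewhere}.$$

The slope of $b_c$ is at most $1/12$ in absolute value. So, for a grid $\mathcal C$ and signs $s\in\{\pm1\}^{\mathcal C}$,

$$h_s(y):=\frac{y+6}{12}+\sum_{c\in\mathcal C}s_cb_c(y)$$

is a distribution function on $[-6,6]$ with density at most $1/6$.

For attributes $f^1,\dots,f^n$, put $x_{ic}(\mathbf w):=\sum_\xi w_\xi\, b_c(\xi(f^i))$. Their *width* is

$$\omega:=\frac1n\,\mathbb E_\sigma\sup_{\mathbf w\in W}\langle\sigma,x(\mathbf w)\rangle,\qquad\sigma\text{ uniform in }\{\pm1\}^{[n]\times\mathcal C}.$$

**Lemma 6.** *For $\alpha\in\Lambda$, either grid, $n\le T$, and any $f^1,\dots,f^n\in\mathcal F$, we have $\omega\le CR\log T/\sqrt{nT}$.*

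*Proof.* Let $K:=n|\mathcal C|\le T^{O(1)}$, $\kappa:=\sqrt{n/T}$, and $\delta:=\kappa/(8+4\log2K)$. Draw $\sigma$ uniformly, once. At each round draw $i\in[n]$ uniformly, draw independent signs $s_c$ with means $\delta\sigma_{ic}$, and present the type $(f^i,h_s)$. We may assume that the sender is told $(i,s)$ afterwards.

By (2), the affine part of $h_s$ contributes a constant $u_*$ that does not depend on the scheme. So the expected utility of $\mathbf w$ given $\sigma$ is $u_*+(\delta/n)\langle\sigma,x(\mathbf w)\rangle$. On average over $\sigma$, the benchmark earns $u_*+\delta\omega$ per round.

Fix a round. Let $S_{ic}$ be the sum of the signs $s_c$ observed in earlier rounds with index $i$. The conditional mean $v$ of $\sigma$ given the history satisfies

$$v_{ic}=\tanh(S_{ic}\operatorname{artanh}\delta),\qquad\text{so}\quad|v_{ic}|\le2\delta|S_{ic}|.$$

Given $\sigma$, the increments of $S_{ic}$ are independent and lie in $[-1,1]$. They have mean $\pm\delta/n$ and second moment $1/n$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

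$$\mathbb Ee^{\pm\kappa S_{ic}}\le\exp\big(T(\kappa\delta+\kappa^2)/n\big)\le e^2.$$

Hence $\mathbb E\max_{i,c}|S_{ic}|\le(2+\log2K)/\kappa$, and $\mathbb E\|v\|_\infty\le1/2$.

The sender earns at most $u_*+(\delta/n)\,\mathbb E\sup_{\mathbf w}\langle v,x(\mathbf w)\rangle$ in this round. The law of $v$ is invariant under sign changes of its coordinates. Thus we may replace $v$ by its coordinatewise product $v\circ\sigma'$ with fresh uniform signs $\sigma'$.

The function $z\mapsto\mathbb E_{\sigma'}\sup_{\mathbf w}\langle z\circ\sigma',x(\mathbf w)\rangle$ is convex and positively homogeneous, and it equals $n\omega$ at every vertex of $[-1,1]^K$. It is therefore at most $\|z\|_\infty n\omega$. So the sender earns at most $u_*+\delta\omega/2$ per round, and $R\ge T\delta\omega/2$. ∎

**Probes.** Fix $f_1,\dots,f_T\in\mathcal F$. An *$\alpha$-probe* is a pair $(f,Y)$, where $f=f_t$ for a uniform $t\in[T]$ and $Y$ is a random rounding of $f(\theta)$. If $f(\theta)=\alpha(z+u)$ with $z\in\mathbb Z$ and $u\in[0,1)$, then $Y=\alpha(z+1)$ with probability $\sin^2(\pi u/2)$, and $Y=\alpha z$ otherwise. Different probes are independent given $\theta$.

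We have $|Y-f(\theta)|\le\alpha$, and $Y$ takes at most $2/\alpha+1$ values, all in $[-1,1]$. Let $Q_x$ be the law of $Y$ when $f(\theta)=x$. The vector $\sqrt{Q_x}$ moves continuously with $x$, at speed $\pi/(2\alpha)$. Hence

$$d_H^2(Q_x,Q_{x'})\le3\min\{(x-x')^2/\alpha^2,\,1\}.\tag{4}$$

**Lemma 7** (Reveal or hide). *Let $\alpha\in\Lambda$ and $n\in[T]$. Let $Z$ be a collection of probes that includes at least $n-1$ $\alpha$-probes. Let $\theta'$ be a replica given $Z$, let $f$ be a fresh uniform draw from $f_1,\dots,f_T$, and let $\Delta:=|f(\theta)-f(\theta')|$. Then*

$$p:=\Pr(8\alpha<\Delta\le16\alpha)\le\frac{CR\log T}{\alpha\sqrt{nT}}.$$

*Proof.* Fix a grid. The *label* of an $\alpha$-probe is the cell containing $[Y-\alpha,Y+\alpha]$, or $\perp$ if there is none.

Draw the attributes $f^1,\dots,f^n$ of $n$ such probes and regard them as fixed. For each $\sigma$, define a scheme $\mathbf w_\sigma$ as follows. It draws the roundings $Y_1,\dots,Y_n$ and sends all their labels $\ell_1,\dots,\ell_n$. It also sends $Y_i$ whenever $\ell_i\ne\perp$ and $\sigma_{i\ell_i}=-1$.

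Fix $(i,c)$ and all signs other than $\sigma_{ic}$. Let $S$ be the signal sent when $\sigma_{ic}=+1$. Flipping this sign appends $Y_i$ to $S$ on the event $\{\ell_i=c\}$, which $S$ determines, and changes nothing off this event. Let

$$y:=\mathbb E[f^i(\theta)\mid S],\qquad y':=\mathbb E[f^i(\theta)\mid S,Y_i].$$

On the event, $f^i(\theta)\in[Y_i-\alpha,Y_i+\alpha]\subseteq c$. Hence $y,y'\in c$ and $|y'-f^i(\theta)|\le2\alpha$. Since $b_c$ is quadratic on $c$ and $\mathbb E[y'\mid S]=y$,

$$\begin{aligned}\mathbb E_{\sigma_{ic}}\big[\sigma_{ic}\,x_{ic}(\mathbf w_\sigma)\big]&=\frac{\mathbb E\big[\mathbb 1\{\ell_i=c\}(y'-y)^2\big]}{960\alpha}\\&\ge\frac{\mathbb E\big[\mathbb 1\{\ell_i=c\}\,(|f^i(\theta)-y|-2\alpha)_+^2\big]}{960\alpha}.\end{aligned}\tag{5}$$

Now average over the attributes and the remaining signs. Identify $f^i$ with $f$, its label with $\ell$, and the other $n-1$ probes with probes in $Z$. On $\{\ell=c\}$, the number $y$ is a function $\phi_i(c,Z,f,\sigma)$. Summing (5) over $c$ gives

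$$\mathbb E\sum_c\sigma_{ic}\,x_{ic}(\mathbf w_\sigma)\ge\frac{\mathbb E U}{960\alpha},\qquad U:=\mathbb 1\{\ell\ne\perp\}\big(|f(\theta)-\phi_i(\ell,Z,f,\sigma)|-2\alpha\big)_+^2.$$

Define $\ell'$ and $U'$ in the same way from $\theta'$, with a fresh rounding. Then $U'$ has the same law as $U$. On the event $\mathcal E:=\{\ell=\ell'\ne\perp,\ \Delta>8\alpha\}$, both use the same value of $\phi_i$, and one of $f(\theta),f(\theta')$ is more than $4\alpha$ away from it. So $U+U'\ge4\alpha^2$ on $\mathcal E$, and $\mathbb EU\ge2\alpha^2\Pr(\mathcal E)$.

If $\Delta\le16\alpha$, the two intervals that define $\ell$ and $\ell'$ fit in an interval of length $20\alpha$. They therefore lie in a common cell of at least one of the two grids. So $\Pr(\mathcal E)\ge p/2$ for one grid. For that grid, averaging over $i$ gives $\mathbb E\omega\ge\alpha p/960$. Lemma 6 applies to every realization of the attributes and completes the proof. ∎

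**Proof of Lemma 2.** For each $\alpha\in\Lambda$, take a sequence of $\alpha$-probes. For $0\le j\le J$, put

$$\kappa_{\alpha j}:=\min\{1,\alpha/\beta_j\},\qquad n_{\alpha j}:=\lceil T\kappa_{\alpha j}^2\rceil\in[T].$$

Let $Z_j$ consist of the first $n_{\alpha j}-1$ probes of each sequence. Then $Z_0$ is constant and $Z_j$ determines $Z_{j-1}$.

*Prediction error.* Let $\Delta_j$ be as in Lemma 7 for $Z=Z_j$, and let $E_j:=T\,\mathbb E\min\{\Delta_j^2/\beta_j^2,1\}$. The intervals $(8\alpha,16\alpha]$, for $\alpha\in\Lambda$, cover $(2^{-J},2]$. When $\Delta_j\in(8\alpha,16\alpha]$, the minimum is at most $256\kappa_{\alpha j}^2$. By Lemma 7, this event contributes to $E_j$ at most

$$256\,T\kappa_{\alpha j}^2\cdot\frac{CR\log T}{\alpha\,T\kappa_{\alpha j}}\le\frac{256\,CR\log T}{\beta_j}.$$

The event $\Delta_j\le2^{-J}$ contributes at most $T2^{-J}/\beta_j\le1/\beta_j$. Since $|\Lambda|=J+1$,

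$$\beta_jE_j\le C(1+R)\log^2T.\tag{6}$$

By (3), $\sum_t\mathrm{err}_j(f_t\mid Z_j)\le E_j$. This proves the first claim.

*Information.* Let $(f,Y)$ be an $\alpha$-probe that belongs to $Z_j$ but not to $Z_{j-1}$, and let $\theta'$ be a replica given $Z_{j-1}$. Let $\bar Q$ be $Q_{f(\theta')}$ mixed, with weight $1/T$, with the uniform law on $\alpha\mathbb Z\cap[-1,1]$. Mutual information is at most the expected divergence from any reference law that is conditionally independent of $\theta$. Also $Q_{f(\theta)}/\bar Q\le T(2/\alpha+1)\le T^{O(1)}$. By (F1), convexity of $d_H^2$, and (4),

$$\begin{aligned}I(\theta;(f,Y)\mid Z_{j-1})&\le\mathbb E\,\mathrm{KL}(Q_{f(\theta)}\|\bar Q)\\&\le C\log T\,\Big(\mathbb E\min\{\Delta_{j-1}^2/\alpha^2,1\}+\frac1T\Big).\end{aligned}$$

There are at most $T\kappa_{\alpha j}^2$ such probes. Moreover, $\kappa_{\alpha j}^2\le\kappa_{\alpha j}\le1/\beta_j$, and for every real $z$,

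$$\kappa_{\alpha j}^2\min\{z^2/\alpha^2,1\}\le\min\{z^2/\beta_j^2,1\}\le4\min\{z^2/\beta_{j-1}^2,1\}.$$

Summing over the new probes and over $\alpha$, subadditivity and (6) give

$$I(\theta;Z_j\mid Z_{j-1})\le C\log^2T\,(E_{j-1}+1/\beta_j)\le C(1+R)\log^4T/\beta_j.$$

The chain rule and $\sum_{i\le j}1/\beta_i\le2/\beta_j$ give the second claim. ∎

**Proof of Theorem 1.** Fix $f_1,\dots,f_T\in\mathcal F$ and a coupling of $N$ and $\theta$. Generate the observations of Lemma 2 from $\theta$, independently of $N$ given $\theta$. Then $I(N;Z_j)\le I(\theta;Z_j)$.

Lemma 1 gives $f_t(\theta)=\sum_jg_{tj}+r_t$, where $g_{tj}$ is a function of $Z_j$. Let $\Gamma$ be the sum over $t$ of the corresponding values of $\gamma$. By Lemma 2, $\Gamma\le C(1+R)\log^3T$.

Apply (F2) with $\eta=(\log T)/\beta_j$ and sum over $j$:

$$\mathbb E\sum_{j,t}N_tg_{tj}\le\sum_{j}\frac{\beta_jI(\theta;Z_j)}{\log T}+\frac{27}2\,\Gamma\log T\le C(1+R)\log^4T.$$

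For the residuals, note that $|r_t|\le1+2J$ and $\mathbb E\big[|N_t|\,\mathbb 1\{|N_t|>2\sqrt{\log T}\}\big]\le T^{-2}$. Hence

$$\mathbb E\sum_tN_tr_t\le16\,\Gamma\sqrt{\log T}+(1+2J)/T.$$

Adding the two bounds and taking suprema proves the theorem. ∎

## C Proofs omitted from Section 5

**Proof of Lemma 3.** Condition on the indices drawn in $Z_j^T$, which are independent of $\theta$. Let $X\in[-1,1]^T$ be the vector of the selected attributes at $\theta$, and let $Y_s=\sqrt sX+N$. Let $X'$ be the same vector at a replica $\theta'$ given $Y_s$. Since $(Y_s,X')$ has the same law as $(Y_s,X)$,

$$\mathbb E\langle N,X'\rangle=\mathbb E\langle Y_s,X\rangle-\sqrt s\,\mathbb E\langle X,X'\rangle=\sqrt s\,\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2.$$

The pair $(N,\theta')$ is a coupling allowed in (1), so the left side is at most $G$. By (F3),

$$I(\theta;Z_j^T)\le\frac12\int_0^{1/\beta_j^2}\frac G{\sqrt s}\,ds=\frac G{\beta_j}.$$

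For the second claim, condition on $Z_j^{t-1}$ and on the index $i$ drawn in $Y_{j,t}$. Let $P_\theta$ be the Gaussian law with mean $f_{t,i}(\theta)$ and variance $\beta_j^2$, and let $\bar P$ be its conditional average over $\theta$. With $\theta'$ a replica given $Z_j^{t-1}$, (F1) and the triangle inequality give

$$I(\theta;Y_{j,t}\mid Z_j^{t-1})=\mathbb E\,\mathrm{KL}(P_\theta\|\bar P)\ge\tfrac14\,\mathbb E\,d_H^2(P_\theta,P_{\theta'}).$$

When the means differ by $z$, we have $d_H^2=2(1-e^{-z^2/(8\beta_j^2)})\ge\frac15\min\{z^2/\beta_j^2,1\}$. By (3),

$$\frac1M\sum_i\mathrm{err}_j(f_{t,i}\mid Z_j^{t-1})\le20\,I(\theta;Y_{j,t}\mid Z_j^{t-1}).$$

The chain rule now gives $\sum_t\gamma_t\le1+20\sum_j\beta_jI(\theta;Z_j^T)\le1+20JG$. ∎

**Proof of Lemma 4.** At time 0 the arrays are constant. An array at time $t-1$ is obtained from one at time $t$ by deleting entries. So monotonicity follows from data processing.

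Draw $\xi\sim\mathbf w$, then $\theta\sim\xi$, then $X_j^T$. By (2), $\theta\sim\mu$. Convexity and additivity of relative entropy, followed by data processing, give

$$\mathrm{KL}\big(P_l^T(\mathbf w)\|P_l^T(\mu)\big)\le\sum_{j\le l}2^{l-j}I(\xi;X_j^T)\le\sum_{j\le l}\frac{\beta_j}{\beta_l}\,I(\theta;X_j^T).$$

By subadditivity and Lemma 3, $\beta_jI(\theta;X_j^T)\le2G$. Multiplying by $\beta_l$ and summing over $l$ proves the bound. ∎

**Proof of Lemma 5.** Fix an attribute of $k^t$ and drop the indices $t,i$. Write $\mathbb E_\xi$ for expectation when $\theta\sim\xi$, and let $\bar y:=\sum_j\mathbb E_\xi g_j$.

Given $\xi$, the estimate $\hat y_l$ has variance at most $\sum_{j\le l}(\beta_l/\beta_j)\,\mathbb E_\xi g_j^2$. By Cauchy–Schwarz and $\sum_{j>l}\beta_j\le\beta_l$, its squared bias satisfies

$$\Big(\sum_{j>l}\mathbb E_\xi g_j\Big)^2\le\beta_l\sum_{j>l}\frac{\mathbb E_\xi g_j^2}{\beta_j}.$$

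By (2), averaging over $\xi\sim\mathbf w$ turns $\mathbb E_\xi$ into $\mathbb E_\mu$. So Lemma 1 gives, for *every* scheme and every $0\le l\le J$,

$$\mathbb E(\hat y_l-\bar y)^2\le27\beta_l\gamma,\qquad\mathbb E|\xi(f)-\bar y|\le8\gamma.\tag{7}$$

Since $\beta_J\le1/T\le\gamma$, we get $\mathbb E|\xi(f)-\hat y_J|\le14\gamma$. Averaging over the attributes and using Definition 1 proves the first claim.

A level-$l$ array contains a level-$(l-1)$ array: keep the first half of the copies for each $j<l$, and discard the rest. Thus $D_l:=h_t(\hat y_l)-h_t(\hat y_{l-1})$ is a function of the level-$l$ array. Writing $P_l:=P_l^{t-1}(\mathbf w)$ and $P_l':=P_l^{t-1}(\mathbf w')$, and noting that $\hat y_0=0$, we have

$$\tilde u_t(\mathbf w)-\tilde u_t(\mathbf w')=\sum_{l=1}^J\big(\mathbb E_{P_l}D_l-\mathbb E_{P_l'}D_l\big).$$

By Definition 1, $D_l^2\le\frac1M\sum_i(\hat y_{l,i}-\hat y_{l-1,i})^2$. So (7) gives $\mathbb ED_l^2\le162\beta_l\gamma_t$ under both laws. By Cauchy–Schwarz,

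$$\begin{aligned}\mathbb E_{P_l}D_l-\mathbb E_{P_l'}D_l&\le d_H(P_l,P_l')\sqrt{2\,\mathbb E_{P_l}D_l^2+2\,\mathbb E_{P_l'}D_l^2}\\&\le\tfrac12\beta_l\,d_H^2(P_l,P_l')+324\gamma_t.\end{aligned}$$

Finally, let $\bar P_l:=(P_l+P_l')/2$. The array laws are linear in the scheme, so (F1) and the triangle inequality give

$$B_t(\mathbf w,\mathbf w')=\sum_l\beta_l\big(\mathrm{KL}(P_l\|\bar P_l)+\mathrm{KL}(P_l'\|\bar P_l)\big)\ge\sum_l\tfrac12\beta_l\,d_H^2(P_l,P_l').$$

Summing the previous bound over $l$ proves the second claim. ∎

**Proof of Theorem 2.** Assume $L=1$ and let $\Phi_t:=\sup_WF_t$. Fix $\mathbf w\in W$. By linearity of the surrogates,

$$F_{t-1}(\mathbf w)+F_{t-1}(\mathbf w^t)+B_t(\mathbf w,\mathbf w^t)=2F_{t-1}\Big(\frac{\mathbf w+\mathbf w^t}2\Big)\le2\Phi_{t-1}.$$

The choice of $\mathbf w^t$ then gives $F_{t-1}(\mathbf w)\le\Phi_{t-1}+1/T-B_t(\mathbf w,\mathbf w^t)$. Using $\Psi_t\ge\Psi_{t-1}$ and Lemma 5,

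$$F_t(\mathbf w)\le F_{t-1}(\mathbf w)+\tilde u_t(\mathbf w)\le\Phi_{t-1}+\tilde u_t(\mathbf w^t)+\frac1T+324J\gamma_t.$$

Take the supremum over $\mathbf w$ and sum over $t$. Since $\Phi_0=0$, every $\mathbf w$ satisfies

$$\sum_t\tilde u_t(\mathbf w)-\Psi_T(\mathbf w)\le\Phi_T\le\sum_t\tilde u_t(\mathbf w^t)+1+324J\sum_t\gamma_t.$$

Replacing the surrogates by the true utilities costs at most $28\sum_t\gamma_t$. By Lemmas 3 and 4,

$$R^T\le2J^2G+1+(324J+28)(1+20JG)\le C(1+G)\log^2T.\qquad∎$$

The same proof applies when both the algorithm and the benchmark are restricted to a convex subset of $W$.

**Bounds in the table.** For the first row, apply (F2) with $Z=\theta$ and $\|v\|^2\le T$, and optimize $\eta$. For the second, round $\theta$ to the center of one of $T^p$ cubes and apply the first row. The rounding changes each attribute by at most $1/T$. For the third, if $f_t=\langle v_t,\cdot\rangle$, then $G\le\mathbb E\|\sum_tN_tv_t\|\le\sqrt T$.

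For the last row, suppose that attribute $i$ is used $n_i$ times. The optimal coupling sets $\theta_i$ to the sign of the sum of the corresponding $N_t$, so $G=\sqrt{2/\pi}\sum_ii^{-s}\sqrt{n_i}$. At most $T$ of the $n_i$ are nonzero, so Cauchy–Schwarz gives $G\le(T\sum_{i\le T}i^{-2s})^{1/2}=O(T^{1-s})$. The choice $n_1=\dots=n_T=1$ attains this order.

**Proof of Proposition 1.** (i) Let $\mathcal F$ consist of the functions $\pm(2\cdot\mathbb 1\{\theta\ge x\}-1)$. Any $T$ of them depend only on which of at most $T+1$ intervals contains $\theta$, so (F2) bounds $G_T(\mathcal F)$.

Let $h(y)=(1+y)/2$ on $[-1,1]$, and draw $\theta^\star$ uniformly from $[0,1]$. At round $t$, let $x$ be the midpoint of the dyadic interval of length $2^{1-t}$ containing $\theta^\star$. Choose the sign of the attribute so that it equals $+1$ at $\theta^\star$. This sign is a fair coin given the past, so the sender earns $1/2$ per round. The point mass at $\theta^\star$ earns 1.

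(ii) Identify a posterior with the probability $\xi$ of the first state. Start from the interval $[0.4,0.6]$. At each round, choose its left or right third uniformly at random and make that the new interval $[x,x']$. If the left third was chosen, present a receiver who accepts exactly when $\xi\le x'$. Otherwise, present one who accepts exactly when $\xi\ge x$.

The two possible acceptance sets are disjoint, so the sender earns at most $1/2$ per round. Every receiver accepts at any point of the final interval. Such a posterior can be induced with probability at least $5/6$. Hence the expected regret is at least $T/3$. ∎

## D Proofs omitted from Section 6

**Proof of Theorem 3.** Let $y_a$ and $z_a$ be the posterior means of the receiver's and the sender's payoffs from action $a$. Define

$$h(y,z):=\max_a\Big\{z_a-\frac2\epsilon\Big(\max_by_b-y_a-\frac\epsilon2\Big)_+\Big\}.$$

This function is $(2/\epsilon)$-Lipschitz in each of its $2m$ coordinates, so it defines a $(4m/\epsilon)$-smooth type. An $\epsilon/2$-best response incurs no penalty, while an action that is not an $\epsilon$-best response gives a negative term. Therefore $0\le u_0^{\mathsf s}\le h\le u_\epsilon^{\mathsf s}$ at every posterior. The regret bound follows from Theorem 2. The bound on $G(\mathbf k)$ is the first row of the table.

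*A finite set of posteriors.* Let $q:=\lceil8\epsilon^{-2}\log(4mT)\rceil$. Let $W_q\subseteq W$ be the polytope of schemes supported on empirical distributions of $q$ states. There are at most $d^q$ such posteriors.

Given $\mathbf w\in W$, draw $\xi\sim\mathbf w$ and replace it by the empirical distribution $\xi'$ of $q$ independent draws from $\xi$. Since $\mathbb E[\xi'\mid\xi]=\xi$, this defines a scheme in $W_q$. By Hoeffding's inequality, with probability at least $1-1/T$ no $y_a$ moves by more than $\epsilon/4$. In that case, the best response played at $\xi$ is an $\epsilon/2$-best response at $\xi'$. The sender's payoff from this action lies in $[0,1]$ and keeps its mean. So the new scheme earns, under $h$, at least $u_0^{\mathsf s}(\mathbf w,k)-1/T$ against every type $k$. Running Algorithm 1 on $W_q$ therefore adds at most 1 to the regret bound.

*Optimization.* In the proof of Theorem 2 the optimization errors enter additively. So it suffices to maximize the concave function $F_{t-1}$ over $W_q$ with expected error $1/T$. We construct unbiased estimates of its gradient.

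An array has $\mathrm{poly}(T)$ entries and can be sampled directly. Each predictor in Lemma 1 minimizes a piecewise quadratic function with at most $2d+1$ pieces. Hence the coefficients of the linear part of $F_{t-1}$ have efficiently computable, polynomially bounded, unbiased estimates.

For the regularizer, let $\rho_{\mathbf w}$ be the density of $P_l^{t-1}(\mathbf w)$ with respect to $P_l^{t-1}(\mu)$. The derivative of the level-$l$ divergence with respect to $w_\xi$ is

$$1+\mathbb E_{A\sim P_l^{t-1}(\xi)}\log\rho_{\mathbf w}(A).$$

The density is a ratio of explicit mixtures and can be evaluated in time $\mathrm{poly}(d^q,T)$. A real entry $Y$ of the array has log-likelihood ratio at most $(2|Y|+1)/\beta_J^2$ between any two states. Thus $|\log\rho_{\mathbf w}(A)|$ is at most the sum of these quantities, whose second moment is $\mathrm{poly}(T)$.

We obtain unbiased gradient estimates with second moment $V=\mathrm{poly}(d^q,T)$, and randomized rounding makes them integral without introducing bias. On a subset of the simplex, $K$ steps of Euclidean stochastic dual averaging have expected error $O(\sqrt{V/K})$ [19]. Each step projects a rational vector onto $W_q$, which is a convex quadratic program of size polynomial in $d^q$ and the encoding length of $\mu$. Taking $K=O(VT^2)$ gives the stated running time. ∎
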